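# Trust region algorithms for equality constrained minimization with first derivatives: acceleration and matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of functions and first derivatives a deterministic method needs for equality constrained problems. The data have Lipschitz first and second derivatives, and the dimension is unrestricted.

Relaxed Newton steps reach the constraints in $O(N)$ evaluations, where $N$ is the scaled initial residual. We give a trust region algorithm that needs $O(\min\{N,\,N^{5/6}+N\delta^{1/4}\})$, where $\delta$ is the scaled Lipschitz constant of the second derivatives. No bound on the condition number of the Jacobian is used. This order is optimal on the class of problems whose residual norm has slope bounded below on the initial level set. In that class the exact exponent for quadratic constraints is $5/6$.

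From a feasible start, the optimal order for finding an $\varepsilon$-approximate Karush–Kuhn–Tucker point is $\varepsilon^{-7/4}$ when the Jacobian has uniformly full rank and the multiplier estimates are bounded. It is $\varepsilon^{-5/3}$ if the data are also quadratic, and $\varepsilon^{-5/2}$ for general data with no rank assumption.

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{subject to}\quad h(x)=0,\qquad h:\mathbb R^n\to\mathbb R^m. \tag{1.1}$$

Vardi [18] gave one of the first trust region methods for (1.1). He assumed that second derivatives are Lipschitz continuous but not available, and that the Jacobian $J$ of $h$ has full rank. Because the linearized constraints may have no solution inside the trust region, he replaced them by $\alpha h+Js=0$ with $0<\alpha\le1$. His theorems give convergence but no bound on the cost. We ask what the least possible cost is under hypotheses of this kind, and whether the relaxed step attains it.

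Let $J$ have Lipschitz constant $L_h$ and smallest singular value at least $\sigma$, and put $N=L_h\|h(x^0)\|/\sigma^2$. Polyak and Tremba [17] show that about $2N$ relaxed Newton steps suffice to reach the region of quadratic convergence. Nesterov [16] has a similar bound for a Gauss–Newton method. Yudin and Gasnikov [19] prove that the order $N$ is optimal for methods of Gauss–Newton type when the only smoothness assumed is a Lipschitz Jacobian. Extra smoothness does not help the relaxed step itself. For $h=c-x_1+x_2^2/2$ with $c$ large and $x_2=\pm1$, an exact search along the Newton direction lowers $h$ by $2$ and reverses the sign of $x_2$.

For Karush–Kuhn–Tucker (KKT) points under a rank assumption, the established bounds are $O(\varepsilon^{-2})$ with first derivatives [7] and $O(\varepsilon^{-3/2})$ with second derivatives [8], [9]. Without a rank assumption, the first-derivative bounds of Birgin et al. [1] range from $\varepsilon^{-3}$ to $\varepsilon^{-5}$.

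More is known without constraints. Carmon et al. [3] obtain $\varepsilon^{-7/4}$ for Lipschitz second derivatives and $\varepsilon^{-5/3}$ for Lipschitz third derivatives, up to logarithms. Li and Lin [14] remove the logarithm from the first bound. Lower bounds were given in [4] and made sharp by Zhou [20]. Criscitiello and Boumal [6] reach $\varepsilon^{-7/4}$, up to logarithms, on manifolds whose exponential map is available. We claim no novelty for unconstrained rates.

In §2 we state three problems and give an inner iteration common to all of them. In §3 we build two trust region algorithms on it, and §4 bounds their cost. Matching lower bounds are proved in §5. The principal result is the exponent $5/6$ of Theorems 4.1 and 5.3, whose upper bound also yields the order $\varepsilon^{-5/2}$. In §6 we discuss implementation and list the cases that remain open.

*Notation convention.* Vector norms are Euclidean, and linear and bilinear maps carry the induced norms. $J^+$ is the pseudoinverse of $J$. The letters $c$ and $C$, used as factors in estimates, denote positive absolute constants.

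## 2. Three problems and an inner iteration

Throughout, $f$ and $h$ are twice continuously differentiable. Their first derivatives have Lipschitz constants $L_f,L_h$, and their second derivatives have Lipschitz constants $M_f,M_h$.

One *evaluation* returns $f,\nabla f,h,J$ at one point. A *method* is any deterministic rule for choosing evaluation points. It may use the constants of the problem class, and it must evaluate at the point it returns. Arithmetic is not counted, and worst cases are taken over all dimensions.

**Problem F (feasibility).** Let $\|h(x^0)\|\le N\sigma^2/L_h$ with $N\ge1$, and let $M_h\sigma/L_h^2\le\delta$. Assume

$$\|J(x)^Th(x)\|\ge\sigma\|h(x)\|\quad\text{whenever }\|h(x)\|\le\|h(x^0)\|. \tag{2.1}$$

Find $x$ with $\|h(x)\|\le\sigma^2/L_h$.

The slope condition (2.1) follows from the rank condition

$$\|J(x)^Tu\|\ge\sigma\|u\|\quad\text{for all }u,\text{ whenever }\|h(x)\|\le\|h(x^0)\|. \tag{2.2}$$

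Under (2.2), full Newton steps converge quadratically from a solution of Problem F, because each step replaces $L_h\|h\|/(2\sigma^2)$ by at most its square.

**Problem R (regular minimization).** Let $h(x^0)=0$, and let $\|J(x)^Tu\|\ge\sigma\|u\|$ for all $x$ and $u$. Define the multiplier estimate and the penalty function

$$v(x)=-J(x)^{+T}\nabla f(x),\qquad P(x)=f(x)+\mu\|h(x)\|.$$

Assume that $P\ge P(x^0)-\Delta$ everywhere, and that $\|v(x)\|\le\mu$ whenever $P(x)\le P(x^0)$. The latter plays the role of condition (3.9) in [18]. Let

$$L_f+\mu L_h\le L,\qquad M_f+\mu M_h\le M,\qquad L_h\le\sigma\omega,\qquad M_h\le\sigma\omega^2 .$$

Find $x,v$ with $\|\nabla f(x)+J(x)^Tv\|\le\varepsilon$ and $\|h(x)\|\le\sigma\varepsilon/L$. We write

$$\bar N=L\Delta/\varepsilon^2,\qquad \bar\delta=M\varepsilon/L^2,\qquad \theta=\omega\varepsilon/L,$$

and assume that $\bar N\ge1$ and $\theta\le1$.

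**Problem S (possibly singular constraints).** Let $h(x^0)=0$, $f\ge f(x^0)-1$, $L_f,L_h,M_f,M_h\le1$ and $0<\varepsilon\le1$. Nothing is assumed about the rank or the norm of $J$. Find $x,v$ with $\|\nabla f(x)+J(x)^Tv\|\le\varepsilon$ and $\|h(x)\|\le\varepsilon$.

All three problems will be reduced to functions of the following kind. For $0<\alpha\le1$, call a $C^2$ function $F$ on the ball $\|z\|\le r$ *$\alpha$-cubic* if

- $\|\nabla^2F\|\le1$ on the ball, and
- for each unit vector $e$, the function $z\mapsto e^T\nabla^2F(z)e$ is within $\alpha$ of an affine function on the ball.

For $\alpha=1$ the second requirement follows from the first.

The inner iteration combines two known devices. It runs as if a regularized function were convex and exploits any evidence to the contrary, as in [3]. Its momentum coefficients are designed to make the last gradient small, as in [12], [13].

Put $t_K=3$ and $t_k=t_{k+1}+\frac12+1/t_{k+1}$ for $k<K$. Let $K\ge2$ be the least integer for which

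$$\prod_{k=1}^{K-1}(1-1/t_k)\le\alpha/48. \tag{2.3}$$

The recursion gives $3+j/2\le t_{K-j}\le3+j/2+2\ln(1+j)$. Hence $\sum_{k<K}1/t_k\ge2\ln K-C$, and so $K\le C\alpha^{-1/2}$.

Let $\rho=r/20$ and $G(z)=F(z)+\frac32\alpha\|z\|^2$. We say that a pair $(x,z)$ *fails* if

$$G(z)<G(x)+\nabla G(x)^T(z-x).$$

**ALGORITHM I** (input $F,r,\alpha$)

*Step 1:* If $\|\nabla F(0)\|\ge\rho$, return $-\rho\nabla F(0)/\|\nabla F(0)\|$. Otherwise set $y_0=m_1=0$.

*Step 2:* For $k=1,\dots,K$ do the following.

- Set $x_k=y_{k-1}+m_k$. If $(x_k,y_{k-1})$ fails, go to Step 4.
- Set $y_k=x_k-\frac14\nabla G(x_k)$. If $F(y_k)\le F(0)-\frac32\alpha\rho^2$, return $y_k$.
- Set $d_k=y_k-y_{k-1}$ and, if $k<K$, $m_{k+1}=(t_{k+1}-1)d_k/t_k$.

*Step 3:* If no pair $(x_k,y_K)$ fails, return $y_K$.

*Step 4:* For a failing pair $(x,z)$ put $e=(x-z)/\|x-z\|$. Among the points $z\pm9\rho e$ and $z\pm18\rho e$, return one with the least value of $F$.

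**THEOREM 2.1.** *Let $F$ be $\alpha$-cubic on the ball of radius $r$. Algorithm I evaluates $F$ and $\nabla F$ at no more than $C\alpha^{-1/2}$ points, all in the ball. Its output $z$ satisfies either*

$$F(z)\le F(0)-\alpha r^2/800 \tag{2.4}$$

*or*

$$F(z)\le F(0)\quad\text{and}\quad\|\nabla F(z)\|\le\alpha r. \tag{2.5}$$

*Proof.* A return from Step 1 lowers $F$ by at least $\rho^2/2$, so returns from Steps 1 and 2 satisfy (2.4).

The gradient of $G$ has Lipschitz constant $4$. Write $G_k=G(y_k)/4$ and $g_k=\nabla G(x_k)/4=m_k-d_k$. If $(x_k,z)$ does not fail and $x_k,y_k$ are in the ball, then

$$G_k\le G(z)/4+g_k^T(x_k-z)-\tfrac12\|g_k\|^2. \tag{2.6}$$

For $z=y_{k-1}$ this reads

$$G_k-G_{k-1}\le\tfrac12\|m_k\|^2-\tfrac12\|d_k\|^2. \tag{2.7}$$

Since $\|m_{k+1}\|\le\|d_k\|$, every completed pass of Step 2 gives $G(y_k)+2\|d_k\|^2\le F(0)$. It also gives $F(y_k)>F(0)-\frac32\alpha\rho^2$. Therefore

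$$F(y_k)\le F(0),\qquad\|y_k\|\le\rho,\qquad\|d_k\|\le\rho .$$

It follows that $\|x_{k+1}\|\le2\rho$, $\|\nabla G(x_{k+1})\|\le9\rho$ and $\|y_{k+1}\|\le5\rho$. By induction all iterates are in the ball. The points of Step 4 have norm at most $19\rho$.

Suppose that $(x,z)$ fails, and let $\phi(t)=F(z+te)$. Then $\phi''(t_0)<-3\alpha$ for some $t_0\in[0,3\rho]$. There are numbers $b_0,b_1$ with $|\phi''(t)-b_0-b_1t|\le\alpha$, and hence $b_0-3\rho|b_1|<-2\alpha$. With $s=9\rho$, Taylor's formula gives

$$\phi(\pm2s)+2\phi(\mp s)-3\phi(0)\le3s^2(b_0\pm3\rho b_1+\alpha).$$

For one choice of sign the right side is below $-3\alpha s^2$. Since $\phi(0)\le F(0)$, the output of Step 4 satisfies (2.4).

Suppose now that Step 3 returns $y_K$. Taking $z=y_K$ in (2.6) gives

$$G_k-G_K\le\tfrac12\|m_k-d_k\|^2+(d_k-m_k)^T(y_K-y_k). \tag{2.8}$$

Define $w_{K+1}=1$, $w_k=(1-1/t_k)w_{k+1}$ and $\gamma_k=w_{k+1}-w_k$. Then $\gamma_{k+1}m_{k+1}=\gamma_kd_k$, and summation by parts yields

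$$\sum_k\gamma_k(d_k-m_k)^T(y_K-y_k)=\sum_k\gamma_km_k^Td_k .$$

Multiply (2.7) by $w_k$ and (2.8) by $\gamma_k$, and sum over $k$. The result is

$$2w_1(G_K-G_0)\le\sum_{k=1}^K\Big(w_{k+1}\|m_k\|^2-(w_k-\gamma_k)\|d_k\|^2\Big).$$

Express each $m_{k+1}$ through $d_k$. For $k<K$ the coefficient of $\|d_k\|^2$ is

$$-\frac{w_{k+1}}{t_k^2}\big(t_k^2-2t_k-t_{k+1}^2+t_{k+1}\big)\le-\frac{w_{k+1}}{2t_k^2},$$

and for $k=K$ it is $-w_K/2$. As $t_{K-1}<4$, we obtain

$$w_1(G_0-G_K)\ge\frac{w_K}{64}\big(\|d_{K-1}\|^2+\|d_K\|^2\big)\ge\frac{w_K}{128}\|g_K\|^2 .$$

Now $G_0-G_K\le\frac38\alpha\rho^2$, and $w_1/w_K\le\alpha/48$ by (2.3). So $\|g_K\|\le\alpha\rho$, and

$$\|\nabla F(y_K)\|\le8\|g_K\|+3\alpha\rho\le\alpha r. \qquad\square$$

## 3. The trust region algorithms

We begin with feasibility. Scale $x$ and $h$ so that $\sigma=L_h=1$. Then $\|h(x^0)\|\le N$ and $M_h\le\delta$.

In these units the linearized constraints can be trusted within a radius of order $1$. However, when $R=\|h\|$ is large, an error of size $r^2$ orthogonal to $h$ changes $\|h\|$ by only about $r^4/R$. This is less than the expected gain $r$ for radii up to $R^{1/3}$. We therefore use a much larger region, and shape it by the Gauss–Newton matrix to remove any dependence on $\|J\|$.

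**ALGORITHM II** (start with $x=x^0$)

*Step 1:* Put $R=\|h(x)\|$ and $J=J(x)$. If $R\le1$, stop.

*Step 2:* Set $\alpha=\min\{1,R^{-1/3}+\delta^{1/2}\}$, $r=1/(20\alpha)$ and $D=(I+J^TJ/R)^{-1/2}$.

*Step 3:* Apply Algorithm I to $F(z)=\|h(x+Dz)\|^2/(6R)$. Put $x'=x+Dz$, where $z$ is its output.

*Step 4:* If (2.4) holds, replace $x$ by $x'$ and go to Step 1. Otherwise stop with $x'$.

**LEMMA 3.1.** *The function $F$ of Step 3 is $\alpha$-cubic. If (2.4) holds, then $\|h(x')\|\le R-c/\alpha$. If the algorithm stops in Step 4, then $\|h(x')\|\le R$, condition (2.1) is violated, and there is a vector $u$ with*

$$\|u-h(x')/R\|\le0.15,\qquad\|J(x')^Tu\|\le0.2. \tag{3.1}$$

*Proof.* Let $H(z)=h(x+Dz)$, $A=H'(0)$ and $B=H''(0)$. We have $\|D\|\le1$, $\|A\|\le\sqrt R$ and $r\le\sqrt R/4$. On the ball, therefore,

$$\|H'\|\le1.25\sqrt R,\qquad0.7R\le\|H\|\le1.3R .$$

For a unit vector $e$,

$$3R\,e^T\nabla^2F(z)e=\|H'(z)e\|^2+H(z)^TH''(z)[e,e].$$

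This shows that $\|\nabla^2F\|\le1$. Compare the right side with the affine function

$$\|Ae\|^2+2(Ae)^TB[z,e]+(H(0)+Az)^TB[e,e].$$

The difference is at most

$$\sqrt R\,\delta r^2+r^2+1.3R\delta r+r^2/2\le3R(\delta r+r^2/R).$$

If $\alpha<1$, then $\delta r+r^2/R\le\alpha/20+\alpha/400$. So $F$ is $\alpha$-cubic.

Inequality (2.4) says that $R^2-\|h(x')\|^2\ge cR/\alpha$, which gives the stated decrease.

Suppose that (2.4) does not hold. Theorem 2.1 then gives $\|h(x')\|\le R$ and $\|\nabla F(z)\|\le1/20$. Write $h_1=h(x')$, $J_1=J(x')$ and $b=J_1^Th_1/R$, so that $\|Db\|\le0.15$. Put $p=D^2b$ and $q=Jp/R$. Then

$$b=p+J^Tq,\qquad\|p\|^2+R\|q\|^2=\|Db\|^2 .$$

The vector $u=h_1/R-q$ satisfies $J_1^Tu=p+(J-J_1)^Tq$. Since $\|J-J_1\|\le\sqrt R/4$, we obtain (3.1).

It remains to show that (2.1) cannot hold in this case. Assume that it does, and let $s$ minimize $\|h(x'+s)\|+\frac34\|s\|$ over $\|s\|\le\frac12$. The point $x'+s$ is in the level set, so by (2.1) either $h(x'+s)=0$ or $\|s\|=\frac12$. In both cases $\|h(x'+s)\|\le\|h_1\|-\frac38$. Hence $\|h_1+J_1s\|\le\|h_1\|-\frac14$.

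Let $\tau=\|J_1s\|/\sqrt R$. Squaring the last inequality and using $\|h_1\|\ge0.7R$, we get

$$-b^Ts\ge\tfrac18+\tfrac12\tau^2\ge\tfrac16\big(\tau+\tfrac58\big).$$

On the other hand,

$$\|D^{-1}s\|\le\|s\|+\|Js\|/\sqrt R\le\tau+\tfrac58 .$$

Thus $\|Db\|\ge1/6$, a contradiction. $\square$

For Problem R, scale $x$, $f$ and $h$ so that $L=\varepsilon=\sigma=1$. Then

$$\Delta=\bar N,\qquad M=\bar\delta,\qquad L_h\le\theta,\qquad M_h\le\theta^2,\qquad\mu L_h\le1 .$$

We apply Algorithm I to the Lagrangian on the tangent space, composed with the second order correction of [2], [11]. Set

$$\kappa=\tfrac1{100},\qquad\alpha=\min\{1,\ \bar\delta^{1/2}+\theta^{2/3}+1/\bar N\},\qquad r=\kappa/\alpha .$$

These choices give

$$r\ge\kappa,\qquad\theta r\le\kappa,\qquad\theta^2r^3\le\kappa^3. \tag{3.2}$$

**ALGORITHM III** (start with $x=x^0$)

*Step 1:* Put $J=J(x)$, $\psi=f+v(x)^Th$ and $g=\nabla\psi(x)$. For $z\in\ker J$ define

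$$q(z)=-J^+\big(h(x+z)-h(x)\big),\qquad X(z)=x+z+q(z),\qquad F(z)=\tfrac12\psi(X(z)).$$

*Step 2:* If $\|g\|\ge2r$, set $z=-rg/\|g\|$ and go to Step 4.

*Step 3:* Apply Algorithm I to $F$. If its output $z$ does not satisfy (2.4), stop with $X(z)$ and $v(X(z))$.

*Step 4:* With $X=X(z)$, replace $x$ by $x^+=X-J(X)^+h(X)$ and go to Step 1.

A value and gradient of $F$ cost two evaluations, at $x+z$ and at $X(z)$.

**LEMMA 3.2.** *Suppose that $P(x)\le P(x^0)$ and $\|h(x)\|\le\kappa^3$. Then $F$ is $\alpha$-cubic. If the algorithm stops, its output solves Problem R. Otherwise $\|h(x^+)\|\le\kappa^3$ and $P(x^+)\le P(x)-c/\alpha$.*

*Proof.* The Hessian of $\psi$ has norm at most $1$ and Lipschitz constant $\bar\delta$. On the ball in $\ker J$,

$$\|q\|\le\theta r^2/2,\qquad\|q'\|\le\theta r,\qquad\|q''\|\le\theta,$$

and $q''$ has Lipschitz constant $\theta^2$. Put $X=X(z)$ and $w=\nabla\psi(X)$. Then $\|X-x\|\le2r$ and $\|w-g\|\le2r$.

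The vector $g$ lies in $\ker J$, while $q$ takes values in the orthogonal complement. So for a unit $e\in\ker J$,

$$2e^T\nabla^2F(z)e=\psi''(X)[e+q'e,e+q'e]+(w-g)^Tq''[e,e].$$

The right side is at most $(1+\kappa)^2+2\kappa\le2$ in absolute value. With $A=\nabla^2\psi(x)$ and $B=q''(0)$, compare it with the affine function

$$e^TAe+2e^TAB[z,e]+(Az)^TB[e,e].$$

We have

$$\|\nabla^2\psi(X)-A\|\le2\bar\delta r,\qquad\|q'e-B[z,e]\|\le\theta^2r^2/2,$$

$$\|w-g-Az\|\le(\theta+\bar\delta)r^2/2,\qquad\|q''-B\|\le\theta^2r .$$

The difference is therefore at most $3\bar\delta r+4\theta^2r^2$. When $\alpha<1$ this is at most $(3\kappa+4\kappa^2)\alpha$. So $F$ is $\alpha$-cubic.

Next, $h(X)-h(x)=h(x+z+q)-h(x+z)-Jq$ has norm at most $\theta^2r^3$. By (3.2),

$$\|h(X)\|\le\nu:=2\kappa^3 .$$

Suppose that the algorithm stops. Then (2.5) gives $|w^TX'(z)e|\le2\kappa\|e\|$ for all $e\in\ker J$. Let $p$ be a unit vector in $\ker J(X)$, and split it as $p=e+p_1$ with $p_1=J^+Jp$. Then $\|p_1\|\le2\theta r$, and

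$$p-X'(z)e=J^+\big[(J(x+z)-J(X))p+(J-J(x+z))p_1\big].$$

This vector is orthogonal to $g$ and has norm at most $2.5\,\theta^2r^2$. Hence

$$|\nabla f(X)^Tp|=|w^Tp|\le2\kappa+5\theta^2r^3\le1 .$$

Since $\nabla f(X)+J(X)^Tv(X)$ is the projection of $\nabla f(X)$ on $\ker J(X)$, the output solves Problem R.

Suppose instead that Step 4 is reached. The Newton step has length at most $\nu$, so $\|h(x^+)\|\le L_h\nu^2/2\le\kappa^3$. Using $\psi\le P\le\psi+2\mu\|h\|$, we find

$$P(x^+)-P(x)\le\psi(X)-\psi(x)+\nu\|w\|+\tfrac32\nu^2 .$$

If $z$ comes from Step 3, then $\psi(X)-\psi(x)\le-\kappa r/400$ and $\|w\|\le4r$. If it comes from Step 2, then $\psi(X)-\psi(x)\le-r\|g\|/2$ and $\|w\|\le2\|g\|$. Since $r\ge\kappa$, both cases give $P(x^+)-P(x)\le-\kappa r/1000$. $\square$

## 4. Convergence properties

We now add up the costs of the cycles.

**THEOREM 4.1.** *Algorithm II stops after at most*

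$$C\min\{N,\ N^{5/6}+N\delta^{1/4}\}$$

*evaluations, whether or not (2.1) holds. If (2.1) holds, and in particular under (2.2), it solves Problem F.*

*Proof.* Let $\alpha(t)=\min\{1,t^{-1/3}+\delta^{1/2}\}$, a nonincreasing function. A cycle that lowers the residual from $R$ to $R_+$ has $R-R_+\ge c/\alpha(R)$. Its cost is at most

$$C\alpha(R)^{-1/2}\le C\int_{R_+}^R\alpha(t)^{1/2}\,dt .$$

These integrals sum to at most $\int_0^N\min\{1,t^{-1/6}+\delta^{1/4}\}\,dt$. A final cycle that stops in Step 4 costs at most $CN^{1/6}$. By Lemma 3.1 there is no such cycle under (2.1). $\square$

**THEOREM 4.2.** *Algorithm III solves Problem R in at most*

$$C\min\{\bar N,\ \bar N^{1/2}+\bar N(\bar\delta^{1/4}+\theta^{1/3})\}$$

*evaluations.*

*Proof.* By induction, Lemma 3.2 applies to every cycle. There are at most $1+C\bar N\alpha$ cycles, each of cost $C\alpha^{-1/2}$. As $\alpha\ge1/\bar N$, the total is at most $C\bar N\alpha^{1/2}$. $\square$

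In the original units, the second expression in the minimum is

$$\frac{(L\Delta)^{1/2}}{\varepsilon}+\frac{\Delta L^{1/2}M^{1/4}}{\varepsilon^{7/4}}+\frac{\Delta L^{2/3}\omega^{1/3}}{\varepsilon^{5/3}} .$$

The middle term vanishes for quadratic $f$ and $h$. The proof uses feasibility of $x^0$ only through $\|h(x^0)\|\le\kappa^3\sigma\varepsilon/L$. Algorithm II followed by Newton steps supplies a point with this accuracy.

For Problem S we append the objective to the residual, as in [5].

**THEOREM 4.3.** *Problem S can be solved in at most $C\varepsilon^{-5/2}$ evaluations.*

*Proof.* Apply Algorithm II to

$$\tilde h(x)=\big(f(x)-f(x^0)+2,\ \ 2h(x)/\varepsilon\big),$$

with $\sigma=\varepsilon$ and both Lipschitz constants equal to $3/\varepsilon$. Since $\|\tilde h(x^0)\|=2$, we have $N=6\varepsilon^{-3}$ and $\delta=\varepsilon^2/3$. Both $N^{5/6}$ and $N\delta^{1/4}$ are of order $\varepsilon^{-5/2}$.

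The first component of $\tilde h$ is at least $1$, which exceeds the threshold $\varepsilon^3/3$ of Step 1. So the algorithm stops in Step 4, at a point $x'$ with $\|\tilde h(x')\|\le2$. In particular $\|h(x')\|\le\varepsilon$. By (3.1), in the original units, there is $u=(u_0,u_1)$ with

$$u_0\ge0.35,\qquad\|u_0\nabla f(x')+2J(x')^Tu_1/\varepsilon\|\le0.2\,\varepsilon .$$

Take $v=2u_1/(\varepsilon u_0)$. $\square$

## 5. Worst-case test problems

The test problems are chains of springs with a one-sided force, of the type used in [4]. The force acts only at every $k$th node, and for quadratic data it is produced by the constraints. The unconstrained bound that we obtain along the way is due to Zhou [20]. We derive it again because we also need control of an entire level set.

Let $\varphi_0(a)=a^2(1-a)$. Let $\varphi_1$ be the $C^1$ function that equals $\varphi_0$ on $[-1,2]$ and is affine on each side of this interval.

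**LEMMA 5.1.** *Let $\varphi$ be $\varphi_0$ or $\varphi_1$. Suppose that $a_0=1$, $a_{T+1}=a_T$, and*

$$|2a_i-a_{i-1}-a_{i+1}-\varphi(a_i)|\le10^{-3}(1+|\varphi(a_i)|),\qquad i=1,\dots,T .$$

*Then $|a_i-1|\le0.01$ for all $i$.*

*Proof.* Put $d_i=a_i-a_{i-1}$. At a maximum $a_i>1.01$ we would have $\varphi(a_i)<-0.01$. This gives $d_{i+1}>d_i$, which is impossible at a maximum.

Suppose that the minimum is below $0.99$. At a minimizing index $d_{i+1}\ge d_i$, so $\varphi(a_i)\le1/999$. The minimum therefore lies in $[-0.04,0.04]$.

Let $j$ be the first index with $a_j\le3/4$. Either $a_j\ge1/2$, in which case $\varphi(a_j)\ge1/8$ and $d_j<0$, or else $d_j\le-1/4$. In both cases $d_{j+1}\le-0.12$. Moreover, $d_{i+1}\le d_i+10^{-3}$ whenever $a_i\le1$. Hence $d_{j+1},\dots,d_{j+10}\le-0.11$, and none of these indices can be $T+1$ because $d_{T+1}=0$. But then $a_{j+10}<-0.04$, a contradiction. $\square$

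Fix integers $k\ge1$ and $T\ge2$, and let $p=(T-1)k+1$. For $x\in\mathbb R^p$ call $a_i=x_{(i-1)k+1}$, $1\le i\le T$, the *main* coordinates. Put $\zeta_j=x_j$ at the main positions and $\zeta_j=\sqrt k\,x_j$ at the others. Define

$$S(x)=\tfrac12(a_1-1)^2+\tfrac k2\sum_{j=2}^p(\zeta_j-\zeta_{j-1})^2 .$$

Then $\|\nabla^2S\|\le4k^2$.

Let $b_i$ be the vector whose $\zeta$ equals $1$ at the $i$th main position, equals $0$ at the other main positions, and is linear in between. With $a_0=1$ and $a_{T+1}=a_T$,

$$\|b_i\|\le\sqrt2,\qquad\nabla S(x)^Tb_i=2a_i-a_{i-1}-a_{i+1}. \tag{5.1}$$

We use two functions. The first is

$$W_1(x)=S(x)+\sum_{i=1}^T\int_{a_i}^1\varphi_1(t)\,dt .$$

It is nonnegative. Its Hessian has norm at most $12k^2$ and Lipschitz constant $10$.

The second is quadratic. It has additional variables $y\in\mathbb R^T$ and comes with quadratic constraint functions:

$$W(x,y)=S(x)+\sum_{i=1}^T\Big(\frac{y_i^2}4-\frac{a_iy_i}3+\frac1{12}\Big),\qquad\chi_i(x,y)=y_i-a_i^2 .$$

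We shall need the identity

$$W=W_++\frac16\sum_i\chi_i,\qquad W_+=S+\frac1{12}\sum_i\big(2(y_i-a_i)^2+(y_i-1)^2\big). \tag{5.2}$$

Both $W$ and $W_1$ equal $W_0=\frac12+\frac T{12}$ at the origin. Put $\eta=10^{-5}$.

**LEMMA 5.2.**

(a) *If $\|\nabla W_1\|\le\eta$ at a point, then $|a_i-1|\le0.01$ for all $i$ and $W_1\le T/1000$ there.*

(b) *Suppose that at a point $\|\nabla(W+\lambda^T\chi)\|\le\eta$ for some $\lambda$, and $|\chi_i|\le\eta(1+a_i^2)$ for all $i$. Then $|a_i-1|\le0.01$ for all $i$ and $W_+\le T/1000$ there.*

*Proof.* In case (a), differentiate along $b_i$ and apply (5.1) and Lemma 5.1.

In case (b), differentiate along $(b_i,2a_ie_i)$, where $e_i$ is the $i$th unit vector. Every $\chi_j$ has derivative zero in this direction, and $W$ has derivative

$$2a_i-a_{i-1}-a_{i+1}-\varphi_0(a_i)+\chi_i(a_i-\tfrac13).$$

The left side of the hypothesis of Lemma 5.1 is thus at most

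$$\eta\big[\sqrt2+2|a_i|+(1+a_i^2)(|a_i|+\tfrac13)\big]\le20\eta(1+|\varphi_0(a_i)|),$$

so that lemma applies again.

To bound the values, write $x=\bar x+d$, where $\bar x$ has the same main coordinates as $x$ and piecewise linear $\zeta$. Then

$$S(x)=S(\bar x)+E,\qquad2E=d^T\nabla^2S\,d=\nabla S(x)^Td .$$

The Cauchy–Schwarz inequality on each stretch between main positions gives $\|d\|^2\le2E$. Only $S$ varies along $d$, so $2E\le\eta\|d\|$. Hence $2E\le\eta^2$.

Also $S(\bar x)\le2\cdot10^{-4}T$, and each of the $T$ remaining terms of $W_1$ or $W_+$ is at most $10^{-4}$. $\square$

*Concealing the coordinates.* We use the resisting oracle of [15], [4]. Since an evaluation returns the whole Jacobian, the constraints must be concealed along with the variables.

Let $U\in\mathbb R^{2p\times p}$ and $V\in\mathbb R^{2p\times T}$ have orthonormal columns. Take variables $\xi,\upsilon\in\mathbb R^{2p}$ and substitute $x=U^T\xi$, $y=V^T\upsilon$. Replace $\chi$ by

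$$\hat\chi=\upsilon-V(a_1^2,\dots,a_T^2)^T,\qquad\text{so that }V^T\hat\chi=\chi .$$

Assign $y_i$ and column $i$ of $V$ to the position of $a_i$. Suppose that all coordinates at positions $\ge j$ vanish at a point. Then the values and first derivatives of $S,W_1,W,\hat\chi$ at that point involve only the columns at positions $\le j$.

When the method announces its $j$th point, choose the columns at position $j$ orthogonal to the earlier columns and to the corresponding components of its first $j$ points. The dimension $2p$ permits this. Any columns left when the method stops are chosen orthogonal to all its points. Thus, for every method, there are $U,V$ such that

$$\text{at the }j\text{th evaluation point, }j\le p,\text{ all coordinates at positions }\ge j\text{ vanish.} \tag{5.3}$$

In the proofs below the starting point is the origin unless stated otherwise. At least one evaluation is always needed, so we may assume that $N$, $\bar N$ and $1/\varepsilon$ exceed any fixed constant.

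**THEOREM 5.3.** *Every deterministic method for Problem F needs, in the worst case, at least*

$$c\min\{N,\ N^{5/6}+N\delta^{1/4}\}$$

*evaluations. The bound $cN^{5/6}$ holds already for quadratic $h$. If (2.1) is strengthened to (2.2), both statements hold with $N^{3/4}$ in place of $N^{5/6}$.*

*Proof.* Let $\ell=k^2$ and $100\le T\le\eta\ell^2$. In the variables $(\ell\xi,\ell\upsilon)$ consider the quadratic map

$$h=(h_0,h_1)=\big(\ell(W-\tfrac23W_0),\ \ell^2\hat\chi\big).$$

We may take $L_h=7$, and $\|h(0)\|=\ell W_0/3\le\ell T/18$.

On the level set $\|h\|\le\|h(0)\|$ we have $W_0/3\le W\le W_0$ and $\|\chi\|\le W_0/(3\ell)$. By (5.2), on this set

$$|W-W_+|\le W_0/18,\qquad T/48\le W_+\le T/3. \tag{5.4}$$

Since $\partial W/\partial y_i=(y_i-a_i)/3+(y_i-1)/6+1/6$, it follows that $\|\nabla_yW\|\le\sqrt T$ there.

We claim that (2.1) holds with $\sigma=\eta/2$. Suppose that at a point of the level set a unit vector $u=(u_0,u_1)$ has $\|J^Tu\|\le\eta/2$. The $\upsilon$ component of $J^Tu$ is $u_0V\nabla_yW+\ell u_1$. Hence

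$$\|u_1\|\le(\sqrt T+1)/\ell\le\tfrac12,\qquad|u_0|\ge\tfrac12 .$$

With $\lambda=\ell V^Tu_1/u_0$ we get $\|\nabla(W+\lambda^T\chi)\|\le\eta$. In particular,

$$|\lambda_i|\le\eta+\tfrac12|y_i|+\tfrac13|a_i|\le2(1+a_i^2)+\tfrac12|\chi_i| .$$

If $u=h/\|h\|$, then $\lambda=\ell^3\chi/h_0$, so

$$|\chi_i|\le\frac{T}{18\ell^2}|\lambda_i|\le\frac\eta{18}|\lambda_i| .$$

The last two inequalities give $|\chi_i|\le\eta(1+a_i^2)$. Lemma 5.2(b) now contradicts (5.4), and (2.1) is proved.

If moreover $T\le\eta\ell$, then $\|\chi\|\le\eta$ on the whole level set. The contradiction is then reached for every unit $u$, so (2.2) holds.

By (5.3), each of the first $kT/20$ evaluation points has $a_i=y_i=0$ for all $i>T/10$. At such a point $W_+\ge0.9\,T/12\ge0.84\,W_0$. If the point is in the level set, (5.4) gives $h_0\ge0.1\,\ell W_0>\sigma^2/L_h$. So none of these points solves Problem F.

The scaled initial residual is at most $Ck^2T$. We choose the parameters as follows.

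- Under (2.1), take $T=\lfloor\eta k^4\rfloor$ and $k=\lfloor cN^{1/6}\rfloor$. Then $kT/20\ge cN^{5/6}$.
- Under (2.2), take $T=\lfloor\eta k^2\rfloor$ and $k=\lfloor cN^{1/4}\rfloor$. Then $kT/20\ge cN^{3/4}$.

For $\delta>0$ we also use the single constraint $h=\ell(W_1-\frac23W_0)$ in the variable $\ell\xi$, with $k=\lceil\delta^{-1/4}\rceil$ and $T=\lfloor cN/k^2\rfloor$. On its level set $W_1\ge W_0/3$, so Lemma 5.2(a) gives (2.2) with $\sigma=\eta$. We may take $L_h=12$ and $M_h=10k^{-4}$, so the problem is in the class.

If $T\ge100$, the first $kT/20$ points have $W_1\ge0.84\,W_0$ and fail as before. This gives the bound $cN/k\ge cN\min\{1,\delta^{1/4}\}$. If $T<100$, then $N/k\le C\sqrt N$, and the quadratic examples already give this bound. $\square$

**THEOREM 5.4.** *Suppose that $\omega^2\Delta\le L$. Every deterministic method for Problem R needs, in the worst case, at least*

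$$c\min\{\bar N,\ \bar N^{1/2}+\bar N(\bar\delta^{1/4}+\theta^{1/3})\}$$

*evaluations. The bound $c(\bar N^{1/2}+\bar N\theta^{1/3})$ holds already for quadratic $f$ and $h$.*

*Proof.* Scale so that $L=\varepsilon=\sigma=1$. The hypothesis becomes $\theta^2\bar N\le1$. Put $\ell=20k^2/\eta$ and $E=\ell/\eta$.

We give three examples. In each, no point with $a_T=0$ is a solution, so (5.3) forces more than $(T-1)k$ evaluations. The first two use the variable $\ell\xi$ and one additional variable constrained to be zero, and they have $\mu=0$.

(i) Take $T=2$, $k=\lfloor c\sqrt{\bar N}\rfloor$ and $f=ES$. Then $f\ge0$, $f(0)\le\bar N$ and $L_f\le1$. If $a_2=0$, then $\nabla S^T(b_1+2b_2)=-1$ by (5.1), so $\|\nabla f\|>1$. This gives the bound $c\sqrt{\bar N}$.

In the other two examples $T=\lfloor\eta^2\bar N/(20k^2)\rfloor$, which ensures $EW_0\le\bar N$ when $T\ge2$. Each then gives the bound $c\bar N/k$. When $T<2$, that bound follows from (i).

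(ii) For $\bar\delta>0$ take $k=\lceil\bar\delta^{-1/4}\rceil$ and $f=EW_1$. Then $f\ge0$, $L_f\le1$ and $M_f\le k^{-4}\le\bar\delta$. By Lemma 5.2(a), $\|\nabla f\|>1$ when $a_T=0$.

(iii) For $\theta>0$ take $k=\lceil\theta^{-1/3}\rceil$. Then $\bar N\le k^6$, so $T\le k^4$. In the variables $(\ell\xi,\ell\upsilon/k)$ put

$$f=EW,\qquad h=(\ell/k)\hat\chi .$$

The Jacobian contains an identity block, so the rank assumption holds everywhere with $\sigma=1$. Also $M_f=M_h=0$ and $L_h=\eta/(10k^3)\le\theta$. The Hessians of $f$ and of $f_+=EW_+$ have norm at most $5k^2E/\ell^2=1/4$.

By (5.2), $f=f_++v_*^Th$ for a vector $v_*$ of norm $k\sqrt T/(6\eta)$. Let $\mu=5k\sqrt T/\eta$. Then $P\ge f_+\ge0$. Wherever $P\le P(0)=EW_0$,

$$\|v(x)\|\le\|v_*\|+\|\nabla f_+\|\le\|v_*\|+\sqrt{EW_0}\le\mu .$$

Finally, $L_f+\mu L_h\le\frac14+\sqrt T/(2k^2)\le1$. So the example is in the class.

At a solution of Problem R we have $\|\nabla(W+\lambda^T\chi)\|\le\eta$ for some $\lambda$, and $\|\chi\|\le k/\ell\le\eta$. Lemma 5.2(b) then gives $a_T\ge0.99$. $\square$

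The class grows with $\omega$, so the restriction $\omega^2\Delta\le L$ does not affect the order in $\varepsilon$. For fixed positive constants this order is exactly $\varepsilon^{-7/4}$. For quadratic data with $\omega>0$ it is exactly $\varepsilon^{-5/3}$.

**THEOREM 5.5.** *Every deterministic method for Problem S needs at least $c\varepsilon^{-5/2}$ evaluations in the worst case.*

*Proof.* Take $\varepsilon$ small. Rescale example (ii) to the constants $L=M=1/\varepsilon$ and $\Delta=1$, with tolerance $30\varepsilon$. Here $\bar N=1/(900\varepsilon^3)$ and $\bar\delta=30\varepsilon^2$, so $T\ge2$. We obtain a function $\Phi\ge0$ with $\Phi(0)\le1$ for which reaching $\|\nabla\Phi\|\le30\varepsilon$ takes $c\varepsilon^{-5/2}$ evaluations. Put

$$f(\xi,t)=\tfrac14\ln(1+e^t),\qquad h(\xi,t)=\varepsilon\big(t-\Phi(\xi)\big),\qquad x^0=(0,\Phi(0)).$$

These data satisfy the hypotheses of Problem S.

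At a solution, $|h|\le\varepsilon$ gives $t\ge-1$, so $\partial f/\partial t\ge1/15$. For $\varepsilon\le1/30$, the $t$ component of the stationarity condition forces $|v|\varepsilon\ge1/30$. The $\xi$ component then gives $\|\nabla\Phi\|\le30\varepsilon$. $\square$

## 6. Implementation and open cases

*Linear algebra.* The matrix $D$ of Algorithm II may be replaced by any square matrix with the same product $DD^T$. One choice is the inverse of the triangular factor in a Q–R decomposition of $\binom{J/\sqrt R}{I}$, so each cycle needs one factorization. At the inner points only $h$ and the product $J^Th$ are used. The argument of Theorem 4.1 bounds the number of cycles by $C(N^{2/3}+N\delta^{1/2})$. A cycle of Algorithm III factors the Jacobian at $x$ and at $X$, and otherwise uses only products with its transpose.

*Parameters.* Both algorithms use the constants of the problem class. The numerical factors were chosen to simplify the proofs. We have not tested the algorithms and make no claim about their practical speed.

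*Open cases.* Under the slope condition (2.1), Theorems 4.1 and 5.3 agree for all $N$ and $\delta$. Under the rank condition (2.2) they agree when $\delta\ge N^{-2/3}$. For quadratic constraints satisfying (2.2), we have shown only that the exponent lies between $3/4$ and $5/6$. We have not determined the dependence on $\omega$ in Problem R when $\omega^2\Delta>L$. Our lower bounds cover neither randomized methods nor square systems.
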